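# Sparse linear regression just below the true sparsity as a Sherrington–Kirkpatrick spin glass

Claude

*Autonomous unpublished manuscript*

## Abstract

The least-squares landscape of variable selection is analysed rigorously when the support is $D$ variables smaller than the true one. The design is Gaussian, and the number of measurements and the true sparsity are proportional to the dimension $N$. The magnitudes of the nonzero coefficients have a density that is positive and Lipschitz at zero, and the noise is absent or has variance $O((D/N)^3)$. Fix $a>0$. For $N^{1/2+a}\le D=o(N)$, the rescaled entropy curve converges to a universal limit, given by a Parisi formula for the Sherrington–Kirkpatrick model in a flat random field. The limit breaks replica symmetry at exactly $2\pi^2/9$ times the temperature at which its replica symmetric entropy vanishes. This contradicts the replica symmetric window that has been predicted just below the true sparsity. For $N^a\le D\le N^{1/2-a}$, in contrast, the ground state is with high probability the only pair-flip local minimum among supports with small fit error.

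## 1 Introduction

Variable selection asks for the $K$ columns of a design matrix $A\in\mathbb R^{M\times N}$ that best explain a data vector. Let the data be
$$y=Ax_0+\xi,$$
where $x_0$ has $K_0$ nonzero components and $\xi$ is noise. A support $S$ of size $K$ is judged by its least-squares error
$$H(S)=\tfrac12\min_x\|y-A_Sx\|^2 .$$

Obuchi, Nakanishi-Ohno, Okada and Kabashima [1] regarded $H$ as an energy and computed the entropy of supports by the replica method. Write $\rho=K/N$ and $\rho_0=K_0/N$. Their noiseless phase diagram for Gaussian coefficients contains a window $\rho_{\rm AT}<\rho<\rho_0$. There the replica symmetric (RS) solution is reported to remain stable until its entropy vanishes at a positive temperature, an event called the entropy crisis. The window is accordingly counted as easy for local search.

This suggests a question that does not seem to have been asked: *what does the landscape become when the support is only slightly too small?* At $K=K_0$ the noiseless ground state is the true support. At $K=K_0-D$ one must sacrifice $D$ true variables, and many of them are almost equally dispensable.

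We show, under the assumptions of sec. 2.1, that these variables form a Sherrington–Kirkpatrick (SK) spin glass with of order $D^2/N$ effective spins. For $N^{1/2+a}\le D=o(N)$ we determine the limiting entropy curve, including the phase with replica symmetry breaking (RSB), and we locate its transition exactly. The transition precedes the would-be entropy crisis. For $N^a\le D\le N^{1/2-a}$ the low-error landscape has a single local minimum. In this sense the glass-free window below $K_0$ is $N^{1/2+o(1)}$ variables wide.

Section 2 gives the setting and the relation to earlier work, and sec. 3 states the results. Section 4 concludes. The longer proofs are in the appendices.

## 2 Problem and formulation

### 2.1 Problem setting and notation

We take $K=K_0-D$ and assume the following.

* **(A1)** $M/N\to\alpha$ and $K_0/N\to\rho_0$, with $0<\rho_0<\alpha<1$. The entries of $A$ are i.i.d. $\mathcal N(0,1/N)$, those of $\xi$ are i.i.d. $\mathcal N(0,\sigma_\xi^2)$, and $A,\xi,x_0$ are independent.
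* **(A2)** The absolute values of the $K_0$ nonzero coefficients are i.i.d. Their density $p$ is Lipschitz on some interval $[0,\varepsilon]$, and $p(0)>0$.
* **(A3)** $\sigma_\xi^2=O((D/N)^3)$.

The noiseless model of [1] with Gaussian coefficients satisfies these assumptions. For a fixed $a>0$ we consider two regimes:
$$\text{(I)}\quad N^{1/2+a}\le D=o(N),\qquad\qquad \text{(II)}\quad N^a\le D\le N^{1/2-a}.$$

The output mean squared error is $\epsilon_y=H/M$, and $H_{\min}=\min_{|S|=K}H(S)$. A *pair flip* exchanges one index in $S$ for one outside it. A *local minimum* is a support whose error no pair flip decreases. "W.h.p." means with probability tending to one, and $c,C$ denote positive constants independent of $N$.

### 2.2 Outline of analysis

A good support omits roughly the $D$ smallest coefficients. To first order its error is the sum of their squares, plus cross terms from the inner products of their columns. The squares act as external fields and the cross terms as random couplings. Only coefficients near the cutoff can fluctuate, and near the cutoff their density is flat.

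The cross terms also reorder the variables over a range much wider than the set that fluctuates. We therefore fix the variables in stages, on nested windows, revealing fresh Gaussian couplings at each stage. We then show that flips outside an inner window are negligible and that the landscape inside it is an SK model (appendix B). That model is solved in appendix A.

### 2.3 Related work

The entropy of supports and simulated annealing with pair flips were studied in [1–3], by the replica method and by simulation. RSB for $\ell_0$-regularised estimators was studied non-rigorously in [4]. Gamarnik and Zadik [5] proved overlap gaps and guarantees for local search in sparse regression. They use the true support size and coefficients bounded away from zero, so the competition studied here does not arise.

The SK model in a strong random field is known in physics as the mean-field electron glass. Pastor and Dobrosavljević [6] computed its de Almeida–Thouless (AT) temperature, which is $4/3$ in our units, and Müller and Pankov [7] studied the glass phase at large disorder. We use the Guerra–Talagrand theorem [8, 9] and Chen's theorem on the AT line [10], both for a fixed field distribution. The new contributions are the reduction of variable selection to this model, a rigorous flat-field limit in which the width of the field diverges with the system size, and the crossover at $D\approx\sqrt N$.

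## 3 Analytical results

### 3.1 Summary of scales and order parameter

Put $d=M-K$ and
$$\Delta=\frac1{p(0)K_0},\qquad \theta=D\Delta,\qquad n=\frac{D^2}{4d},\qquad T_*=\frac{\theta^2D}{8N}.$$
These are, respectively, the spacing of the small coefficients, the cutoff, the effective number of spins and the unit of temperature. We write the temperature as $T=\tau T_*$.

The order parameter is a nonincreasing step function $\gamma:[0,\infty)\to[0,1/\tau]$ with finitely many steps and bounded support. Let $\Phi$ be the Cole–Hopf solution of
$$\partial_t\Phi=\tfrac12\partial_h^2\Phi+\tfrac12\gamma(t)\big((\partial_h\Phi)^2-1\big),\qquad \Phi(0,h)=\Phi_0(h):=\tau\log 2\cosh(h/\tau).\tag{1}$$
With $u=\partial_h\Phi$, define
$$\mathcal P(\tau)=\frac{\pi^2\tau^2}{12}+\frac12\inf_\gamma\int_0^\infty\gamma(t)\big[t-B_\gamma(t)\big]\,dt,\qquad B_\gamma(t)=\int_{\mathbb R}\big(1-u(t,h)^2\big)\,dh.\tag{2}$$
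We set $\mathcal P(0)=\lim_{\tau\downarrow0}\mathcal P(\tau)$, which is finite by Theorem 2 below.

### 3.2 Expressions of free entropy

#### 3.2.1 The scaling limit

**Theorem 1.** *Assume (A1)–(A3) and regime (I). For every $\tau>0$, in probability,*
$$\frac{\tau}{n}\log\sum_{|S|=K}\exp\Big(-\frac{H(S)-H_{\min}}{\tau T_*}\Big)\longrightarrow\mathcal P(\tau)-\mathcal P(0).$$

The sum runs over all supports, including those that contain false variables. The limit does not depend on $\alpha$, $\rho_0$, the signal distribution or the noise.

#### 3.2.2 RS solution and its instability

The RS ansatz is $\gamma=\tau^{-1}1_{[0,t_0)}$. It gives $\Phi(t,\cdot)=\Phi_0$ and $B_\gamma(t)=2\tau$ for $t\le t_0$. The best choice is $t_0=2\tau$, with value
$$\mathcal P_{\rm RS}(\tau)=\frac{\pi^2\tau^2}{12}-\tau .$$
The RS entropy $\mathcal P_{\rm RS}'(\tau)=\pi^2\tau/6-1$ vanishes at $\tau_{\rm EC}=6/\pi^2$.

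**Theorem 2.** *The function $\mathcal P$ is convex and continuously differentiable on $(0,\infty)$, and $\mathcal P'>0$. Moreover,*
$$\mathcal P(\tau)=\mathcal P_{\rm RS}(\tau)\quad(\tau\ge 4/3),\qquad\qquad \mathcal P(\tau)<\mathcal P_{\rm RS}(\tau)\quad(0<\tau<4/3).$$

Thus RSB sets in at $\tau_c=4/3=(2\pi^2/9)\,\tau_{\rm EC}$, without latent heat. The entropy at that point is $2\pi^2/9-1\approx1.19$.

### 3.3 Entropy curve and phase diagram

**Corollary 3.** *Under the assumptions of Theorem 1, for every $e>0$, in probability,*
$$\frac1n\log\#\{S:\ |S|=K,\ H(S)\le H_{\min}+e\,nT_*\}\longrightarrow\Sigma(e):=\inf_{\tau>0}\frac{e+\mathcal P(\tau)-\mathcal P(0)}{\tau}.$$
*For $e\ge \mathcal P(0)+4\pi^2/27$ this equals $\pi\sqrt{(e-\mathcal P(0))/3}-1$.*

*Proof.* The upper bound follows from Theorem 1 and Markov's inequality. Since $\mathcal P$ is differentiable, $(H-H_{\min})/(nT_*)$ concentrates under the Gibbs measure at
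$$e(\tau)=\tau\mathcal P'(\tau)-\mathcal P(\tau)+\mathcal P(0).$$
Hence there are $\exp(n\mathcal P'(\tau)-o(n))$ supports at level $e(\tau)+o(1)$, and $\mathcal P'(\tau)=\Sigma(e(\tau))$. The function $e(\tau)$ takes every positive value, and $\Sigma$ is concave and so continuous. This gives the lower bound. The explicit formula corresponds to $\tau\ge4/3$. ∎

These statements hold for every sequence $D$ in regime (I). By a diagonal argument they also hold in the iterated limit $N\to\infty$, then $\rho\uparrow\rho_0$, which is the one relevant to the phase diagram of [1]. For Gaussian coefficients of variance $1/\rho_0$, as in [1], the transition of the scaling limit lies at
$$T_c\sim\frac{\pi}{12}\Big(1-\frac{\rho}{\rho_0}\Big)^3,\tag{3}$$
whatever the value of $\alpha$. At $\rho=0.1$ and $\rho_0=0.2$, well outside the asymptotic range, (3) gives $0.033$, while the AT temperature reported in [1] is about $0.04$. The disagreement with [1] concerns $\rho$ close to $\rho_0$, where no transition is reported before the entropy crisis.

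An entropy crisis in fact cannot occur anywhere in the phase diagram. The reason is the familiar one for the SK model, and we record it because it needs no scaling limit.

**Proposition 4.** *Let $A$ and $\xi$ be Gaussian as in (A1), with $\sigma_\xi$ bounded, $\|x_0\|^2=O(N)$ and $K/N\to\rho\in(0,\alpha)$. W.h.p., for all $T>0$, the Gibbs measure proportional to $e^{-H/T}$ has entropy at least $N^{-1}K(N-K)\log(1+e^{-C/T})$.*

*Proof.* For fixed $S$, the least-squares coefficients $\hat x$ satisfy, in law,
$$\|\hat x-x_{0,S}\|^2=(\|x_{0,S^c}\|^2+N\sigma_\xi^2)\,\chi_K^2/\chi^2_{M-K+1}.$$
Chi-squared tail bounds and a union bound give $\|\hat x\|^2\le CN$ for all $S$. The columns $a_i$ have bounded norms w.h.p. A pair flip removing $i$ raises $H$ by at most $\hat x_i^2\|a_i\|^2/2$.

Split the indices into disjoint pairs. The entropy is at least the sum of the conditional entropies of the pairs, each given all other coordinates. Averaging over pairings bounds it below by the Gibbs average of
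$$\frac1N\sum_{i\in S,\ j\notin S}\log\big(1+e^{-\hat x_i^2\|a_i\|^2/(2T)}\big).$$
Jensen's inequality finishes the proof. ∎

Convergence of convex functions implies convergence of their derivatives wherever the limit is differentiable. Therefore an RS formula whose entropy vanishes at $T_{\rm EC}>0$ cannot be correct on an interval $(T_{\rm EC},T_{\rm EC}+\varepsilon)$.

### 3.4 Small deficits and local search

**Theorem 5.** *Assume (A1)–(A3) and regime (II). There is a constant $\epsilon_0>0$ such that w.h.p. the ground state is unique and is the only local minimum with $\epsilon_y\le\epsilon_0$.*

Every sequence of improving pair flips that starts below this error level, and continues while it can, thus ends at the ground state.

## 4 Conclusion

For the Gaussian model of sec. 2.1, the parameter $n=D^2/(4d)$ governs the landscape just below the true sparsity. In regime (II), where $n\to0$, the low-error landscape has one local minimum. In regime (I), where $n\to\infty$, it has a universal spin-glass limit with a transition at $\tau=4/3$.

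The exact location of the transition is proved for the scaling limit, not at a fixed $\rho<\rho_0$. We have not determined the number of RSB steps, the running time of simulated annealing in the glass phase, or the behaviour at $D\asymp\sqrt N$. The predictions of [1] on perfect reconstruction for $\rho\ge\rho_0$ are unaffected.

## Appendix A. The SK model in a flat field

### A.1 The Parisi formula for a wide field

For $\sigma\in\{\pm1\}^m$ and i.i.d. standard Gaussians $J_{ik}$, let
$$X(\sigma)=\frac1{\sqrt n}\sum_{i<k}J_{ik}\sigma_i\sigma_k+\sum_i\eta_i\sigma_i,\qquad F(\tau)=\tau\log\sum_\sigma e^{X(\sigma)/\tau}.\tag{4}$$
Put $\Lambda=m/n$. The fields $\eta_i$ are i.i.d., independent of $J$, with finite variance and density $f/\Lambda$, where $0\le f\le1$. Let $\mathsf Q_t$ denote convolution with $\mathcal N(0,t)$. With $g$ a standard Gaussian, define
$$\Xi=\sum_i\mathbb E_g|\eta_i+\sqrt\Lambda\,g|,$$
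$$\mathcal P_f(\tau)=\int(\Phi_0-|h|)\,\mathsf Q_\Lambda f\,dh+\frac12\inf_\gamma\int_0^\Lambda\gamma(t)\Big[t-\int(1-u^2)\,\mathsf Q_{\Lambda-t}f\,dh\Big]dt .\tag{5}$$

Guerra's bound and Talagrand's theorem [8, 9], written in the variable $t=\Lambda(1-q)$ with $q$ the overlap, state that
$$\frac{\mathbb EF}{n}\le\inf_\gamma\Big\{\int\Phi(\Lambda,h)f(h)\,dh+\frac12\int_0^\Lambda t\gamma(t)\,dt\Big\},$$
with equality in the limit $m\to\infty$ at fixed $f$. By (1),
$$\frac d{dt}\int\Phi\,\mathsf Q_{\Lambda-t}f\,dh=-\frac{\gamma(t)}2\int(1-u^2)\,\mathsf Q_{\Lambda-t}f\,dh.$$
The statement is therefore equivalent to
$$\mathbb E[F(\tau)-\Xi]\le n\mathcal P_f(\tau),\quad\text{with asymptotic equality at fixed }f.\tag{6}$$

**Lemma A1.** *If $\Lambda\to\infty$ and $\inf_{|h|\le\Lambda^{2/3}}f(h)\to1$, then $\mathcal P_f(\tau)\to\mathcal P(\tau)$.*

*Proof.* The function $u(t,\cdot)$ is odd, nondecreasing and bounded by one, and $\partial_tu=\frac12\partial_h^2u+\gamma u\,\partial_hu$. The last term is nonnegative for $h\ge0$. The maximum principle on the half-line gives, for every $\gamma$,
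$$0\le1-u(t,h)^2\le2\big(1-\mathsf Q_t\Phi_0'(|h|)\big),\qquad B_\gamma(t)\le4\,\mathsf Q_t\Phi_0(0)\le4(\tau+\sqrt t).\tag{7}$$
So the brackets in (2) and (5) are positive beyond some $t_*=t_*(\tau)$. Since $u(t,\cdot)$ depends only on $\gamma|_{[0,t]}$, both infima may be restricted to $\gamma$ supported in $[0,t_*]$. For $t\le t_*$ we have $\mathsf Q_{\Lambda-t}f\to1$ locally uniformly. By (7) the functionals then converge uniformly in $\gamma$. Finally, $\int(\Phi_0-|h|)\,dh=\pi^2\tau^2/12$. ∎

### A.2 Proof of Theorem 2

*Regularity.* By (6) and Lemma A1, $\mathcal P$ is a limit of convex nondecreasing functions. Substitute $t=\tau^2s$ and $\bar\gamma(s)=\tau\gamma(\tau^2s)$, and rescale $h$ by $\tau$. Then
$$\frac{\mathcal P(\tau)}{\tau^2}=\frac{\pi^2}{12}+\frac12\inf_{\bar\gamma}\int\bar\gamma(s)\big[\tau s-B_{\bar\gamma}(s)\big]ds,$$
where $\bar\gamma$ and $B_{\bar\gamma}$ refer to temperature one. Hence $\mathcal P/\tau^2$ is concave. Together with the convexity of $\mathcal P$, this excludes kinks, so $\mathcal P$ is $C^1$.

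*Positive entropy.* Let $\tau'<\tau$, and let $\gamma\le1/\tau$ be supported in $[0,t_*]$. This $\gamma$ is admissible at both temperatures. Its value in (2), including the first term, equals
$$\int(\Phi(t_*,h)-|h|)\,dh-t_*+\frac12\int t\gamma\,dt .$$
The difference of the two solutions of (1) solves a heat equation with drift bounded by $1/\tau$ and with a fixed positive initial condition. By the Feynman–Kac formula, its integral at time $t_*$ is bounded below by a positive constant independent of $\gamma$. Thus $\mathcal P(\tau')<\mathcal P(\tau)$, and convexity gives $\mathcal P'>0$.

*The case $\tau\ge4/3$.* Chen [10, Theorem 1] proved that for a centred Gaussian field the Parisi minimiser is RS if and only if
$$\frac{\Lambda}{\tau^2}\,\mathbb E\cosh^{-4}\frac{\eta+\sqrt{\Lambda q}\,g}{\tau}\le1,$$
where $q$ is the RS overlap. Take $f(h)=e^{-\pi h^2/\Lambda^2}$. Since $f\le1$, the left side is at most $\tau^{-2}\int\cosh^{-4}(h/\tau)\,dh=4/(3\tau)\le1$.

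The infimum in (5) is therefore attained at some $\gamma=\tau^{-1}1_{[0,t_0)}$. On $[0,t_0)$ the bracket is at least $t-2\tau$, so the second term of (5) is at least $-\tau$. Letting $\Lambda\to\infty$ gives $\mathcal P\ge\mathcal P_{\rm RS}$. The reverse inequality holds by definition.

*The case $\tau<4/3$.* We perturb the RS solution, as in Toninelli's argument [11]. Take $\gamma=1/\tau$ on $[0,2\tau)$ and $\gamma=\varepsilon$ on $[2\tau,2\tau+s)$. As $\varepsilon\to0$,
$$B_\gamma(2\tau+r)\to B^0(r):=\int\big(1-(\mathsf Q_r\Phi_0')^2\big)dh .$$
Here $B^0(0)=2\tau$ and $(B^0)'(0)=\int(\Phi_0'')^2dh=4/(3\tau)>1$. For small $s$ and then small $\varepsilon$, the added step makes a strictly negative contribution to (2). ∎

### A.3 A field whose width diverges with the system

**Proposition A2.** *Let $m$ be even, $\Lambda\to\infty$ and $\Lambda\le n^{1/10}$. Let $f=\mathsf Q_{s^2}1_{[-\Lambda/2,\Lambda/2]}$ with $s^2\le\Lambda^{3/2}$. Let $F^0$ be $F$ with the sum restricted to $\sum_i\sigma_i=0$. For $\tau,\tau'>0$, in probability,*
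$$\frac{F(\tau)-F(\tau')}n\to\mathcal P(\tau)-\mathcal P(\tau'),\qquad\frac{F(\tau)-F^0(\tau)}n\to0.$$

*Proof.* We match the upper bound (6) by freezing spins until the width is bounded. Fix a large constant $\Lambda_*$. Put $\Lambda_j=\Lambda^{(2/3)^j}$, and let $r$ be the last index with $\Lambda_r\ge\Lambda_*$. Write $o_*(1)$ for a quantity that vanishes as $n\to\infty$ and then $\Lambda_*\to\infty$.

Start with $Y_0=\{1,\dots,m\}$ and $\eta^0=\eta$. Let $Y_{j+1}=\{i\in Y_j:|\eta_i^j|\le\Lambda_{j+1}/2\}$. Freeze each $k\in Y_j\setminus Y_{j+1}$ at $\sigma_k=\operatorname{sgn}\eta_k^j$, and put
$$\eta_i^{j+1}=\eta^j_i+n^{-1/2}\sum_{k\in Y_j\setminus Y_{j+1}}J_{ik}\sigma_k .$$
Given the histories of the frozen spins, the fields on $Y_j$ are i.i.d. and independent of the couplings inside $Y_j$. Their density is proportional to $f_j$, where $f_0=f$ and
$$f_{j+1}=\mathsf Q_{|Y_j\setminus Y_{j+1}|/n}\big(f_j1_{|h|\le\Lambda_{j+1}/2}\big).$$
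Chernoff's bound and induction show that, outside an event of probability $e^{-n^{1/3}}$, for all $j\le r$,
$$|Y_j|=\big(1+O(jn^{-1/4})\big)\,n\!\int\! f_j\le2n\Lambda_j,\qquad \inf_{|h|\le\Lambda_j/4}f_j\ge1-\sum_{l\le j}2e^{-\sqrt{\Lambda_l}/64}=1-o_*(1).$$
The exceptional event is negligible in all expectations below.

Let $\Xi_j$ be the sum of the terms of $X$ involving only spins outside $Y_j$, plus $\sum_{i\in Y_j}\mathbb E_g|\eta_i^j+\sqrt{|Y_j|/n}\,g|$. Thus $\Xi_0=\Xi$. In one step, the couplings among the newly frozen spins have mean zero, and the terms of the surviving spins keep their mean. A newly frozen spin replaces $\mathbb E_g|\eta+bg|$ by $|\eta|$, where $b^2=|Y_j|/n$, and the loss is at most $be^{-\eta^2/(2b^2)}$. Hence
$$0\le\mathbb E[\Xi_0-\Xi_r]\le Cn\sum_{j<r}\Lambda_j^{3/2}e^{-\Lambda_j^{1/3}/16}+o(1)=n\,o_*(1).$$

Let $F_r\le F$ be the free energy with the frozen spins fixed. Then $F_r-\Xi_r$ is the quantity "$F-\Xi$" for the SK model on $Y_r$. For fixed $\Lambda_*$, its coupling strength is bounded and its field law lies in a precompact set for the Wasserstein-1 distance. Its mean divided by $n$ is Lipschitz in both, so the convergence in (6) is uniform. Its conditional variance is $O(n)$. Lemma A1 thus gives
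$$\mathbb E|F_r-\Xi_r-n\mathcal P|=n\,o_*(1).$$
The inequality in (6) gives $\mathbb E[F-\Xi_0]\le n(\mathcal P+o(1))$, so $\mathbb E[F-F_r]=n\,o_*(1)$. Consequently $\mathbb E|F(\tau)-\Xi_r-n\mathcal P(\tau)|=n\,o_*(1)$. Since $\Xi_r$ does not depend on $\tau$, the first claim follows.

The fields are symmetric, so gauge invariance gives $\mathbb E\langle(\sum_i\sigma_i)^2\rangle=m$. W.h.p., half of the Gibbs mass therefore has $|\sum_i\sigma_i|\le k:=\sqrt m\log m$. Such a configuration can be balanced by at most $k$ flips. This changes $X$ by at most
$$2\sqrt k\,(\|\eta\|+\sqrt\Lambda\|J\|)\le C\Lambda\sqrt{km}=o(n).$$
Each balanced configuration has at most $(m+1)^k=e^{o(n)}$ preimages. This proves the second claim. ∎

## Appendix B. Reduction of variable selection to the SK model

### B.1 Normalisation and a deterministic expansion

Multiply $y$, $A$ and $\xi$ by $\sqrt{N/d}$, so that the columns are $a_i\sim\mathcal N(0,\mathrm{Id}/d)$. Change their signs so that the signal is $x=|x_0|\ge0$. Let $r_S$ be the least-squares residual, and put
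$$R(S)=\|r_S\|^2,\qquad\mathcal E=n\theta\Delta .$$
Then $R/\mathcal E=H/T_*$. We often use the identity $\theta/\sqrt d=2\Delta\sqrt n$.

Let $\bar n=\max(n,1)$. For a large fixed integer $L$, define
$$\lambda=(D/\bar n)^{1/(2L-2)},\qquad m_j=\lceil\bar n\lambda^j\rceil\quad(2\le j\le L),\qquad\zeta=m_2^{-1/3}+\frac{m_L}D+e^{-\sqrt\lambda}.$$
In both regimes $\lambda\to\infty$, $\zeta\to0$, $m_2\ge N^c$, and
$$\frac N{\bar n}\le\lambda^C,\qquad\frac DN+\sqrt{\frac{\bar n}N}\le C\lambda^{2-2L}.\tag{8}$$
We choose $L\ge50$ so large that $n\ge\lambda^{200}$ and $\zeta\le\lambda^{-30}$ in regime (I), and $n\le\lambda^{-200}$ in regime (II).

For a support $S$, define the *field* $h_i(S)$ to be the least-squares coefficient if $i\in S$, and $\langle a_i,r_S\rangle$ otherwise. Put $s_i=1$ on $S$ and $s_i=-1$ off $S$. Let $G^{S,V}$ be the Gram matrix of the columns in $V$ after the columns in $S\setminus V$ have been projected out.

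**Lemma B1.** *Suppose $G^{S,V}=\mathrm{Id}+E$ with $\|E\|\le\kappa\le1/4$. Let $U\subset V$, $h=h(S)$ and $z_i=-s_ih_i1_{i\in U}$. Then*
$$\Big|R(S\triangle U)-R(S)-\sum_{i\in U}s_ih_i^2-z^{\mathsf T}Ez\Big|\le2\kappa^2\|h_U\|^2,\qquad\|h_U(S\triangle U)\|\le2\|h_U\|.$$

*Proof.* The admissible changes of the coefficients on $V$ are $z+\psi$, with $\psi$ supported on $V'=V\cap(S\triangle U)$. The squared residual changes by
$$\sum_Us_ih_i^2+\|\psi\|^2+(z+\psi)^{\mathsf T}E(z+\psi).$$
The minimiser is $\psi=-(\mathrm{Id}+E_{V'V'})^{-1}(Ez)_{V'}$, and the new field on $U$ is $h_U-(E(z+\psi))_U$. Both bounds follow. ∎

### B.2 A reference support

Order the nonzero $x_i$ increasingly. Let $\Omega$ contain the first $D-m_L$ indices, $W$ the next $2m_L$, and $S_0$ the rest. Let $\Pi$ project out the columns in $S_0$; its rank is $d+m_L$. Put
$$w=\Pi(A_\Omega x_\Omega+\xi),\qquad\ell=A_W^{\mathsf T}w,\qquad\nu^2=\|x_\Omega\|^2+N\sigma_\xi^2,\qquad\varsigma=\theta\sqrt{D/N}.$$
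W.h.p. $\nu^2\asymp\theta^2D$ and $\|w\|^2=\nu^2(1+O(\sqrt{D/N}))$. Given $(x,\Pi,w)$, the $\ell_i$ are i.i.d. centred Gaussians of variance $\|w\|^2/d\le C\varsigma^2$. Note that $\varsigma\le Cm_L\Delta/\lambda$.

The matrix $d(A_W^{\mathsf T}\Pi A_W-\ell\ell^{\mathsf T}/\|w\|^2)$ is Wishart with $d+m_L-1$ degrees of freedom, independent of $(x,\Pi,w,\ell)$. By Bartlett's decomposition [12], its Cholesky factor has independent entries: standard Gaussians below the diagonal, and $\chi_{d+m_L-i}$ in the $i$th diagonal position. W.h.p. the strictly lower part has norm $O(\sqrt{m_L})$, and the diagonal entries are $\sqrt d+O(m_L/\sqrt d+\sqrt{\log N})$. Let $J$ be the strictly lower part plus its transpose. Multiplying out gives
$$A_W^{\mathsf T}\Pi A_W=\mathrm{Id}+\frac J{\sqrt d}+\mathcal D+\mathcal R,\qquad\|\mathcal D\|\le C\sqrt{\frac{\log N}N},\quad\|\mathcal R\|\le\frac{Cm_L}N,\tag{9}$$
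with $\mathcal D$ diagonal.

Start with $W_L=W$ and $v^L=x_W+\ell$. For $j=L,\dots,2$, let $W_{j-1}\subset W_j$ consist of the $2m_{j-1}$ indices with the middle values of $v^j$, where $m_1=0$. In the layer $V_j=W_j\setminus W_{j-1}$, *select* the upper half and set $\delta_i=-\ell_i$ there. *Omit* the lower half and set $\delta_i=x_i$ there. Then update
$$v_i^{j-1}=v^j_i+d^{-1/2}\sum_{k\in V_j}J_{ik}\delta_k\qquad(i\in W_{j-1}).$$

The reference support $S_*$ consists of $S_0$ and the selected indices, so $|S_*|=K$. Let $\mathcal I_j$ be the interval between the two values adjacent to those retained when $W_j$ was formed; for $j=L$ these are values of $x$. Let $\vartheta$ be the midpoint of the two central values of $v^2$. Write $J_{[j]}$ for the restriction of $J$ to $W_j$.

**Lemma B2.** *W.h.p. the following hold for $2\le j\le L$.*

1. *Given $\Pi$, $w$ and the histories of the indices outside $W_j$, the $v^j_i$ are i.i.d. and independent of $J_{[j]}$, which has its original Gaussian law. Each $v_i^j$ is the sum of a variable with density $(1+O(\zeta))/|\mathcal I_j|$ on $\mathcal I_j$ and an independent centred Gaussian. The latter has variance at most $C\Delta^2nm_{j+1}$, where $m_{L+1}:=D$.*
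2. *$|\mathcal I_j|=2m_j\Delta(1+O(\zeta))$, and its centre is within $O(\zeta m_j\Delta)$ of $\vartheta$. Also $\vartheta=\theta(1+O(\zeta))$.*
3. *$\|\delta_{V_j}\|^2\asymp\|\delta_{W_j}\|^2\asymp\theta^2m_j$. On $W_{L-1}$ we have $\delta_i=\theta1_{i\notin S_*}+O(\zeta\theta)$.*
4. *The two central values of $v^2$ are at least $2\Delta/\lambda$ apart.*

*Proof.* We use downward induction. Given the outer order statistics of an i.i.d. sample, the remaining observations are i.i.d. from the law conditioned on the interval between them. Their increments use fresh entries of $J$, and the entries inside $W_j$ are unused when $v^j$ is formed. This gives the independence assertions. At $j=L$, the remaining claims of parts 1 and 2 about $\mathcal I_L$ follow from $p=p(0)(1+O(\theta))$ on $[0,2\theta]$.

The Gaussian in part 1 has standard deviation $O(m_j\Delta/\sqrt\lambda)$. So $v^j_i$ has density $(1+O(\zeta))/(2m_j\Delta)$ on the middle half of $\mathcal I_j$, and its median is within $O(\zeta m_j\Delta)$ of the centre. Empirical quantiles fluctuate by order $m_j^{-1/2}$, and a sum of $2m_{j-1}+1$ uniform spacings has relative fluctuation of order $m_{j-1}^{-1/2}$. Both are $o(\zeta)$. This gives the length and density claims for $\mathcal I_{j-1}$, and places its centre within $O(\zeta m_j\Delta)$ of that of $\mathcal I_j$. The same bound at $j=2$ locates $\vartheta$. Summing these displacements proves part 2.

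For part 3, we have $x_i=\theta(1+O(\zeta))$ on $W$ and $\|\ell\|^2\le Cm_L\varsigma^2$. On $W_{L-1}$ we also have $|\ell_i|\le|\mathcal I_L|$. The bound on $\|\delta_{V_j}\|$ supplies the variance bound at the next step. Part 4 holds because the central spacing divided by $\Delta$ is asymptotically exponential. ∎

From now on $h=h(S_*)$, and the signs $s_i$ refer to $S_*$. Put $v_i=v^j_i$ on $V_j$ and $v_i=x_i$ off $W$. Define the margins
$$b_i=\begin{cases}\Delta/\lambda,&i\in W_2,\\ m_{j-1}\Delta/2,&i\in V_j,\ j\ge3,\\ \min(|x_i-\vartheta|,\theta/2),&i\notin W.\end{cases}$$
By Lemma B2, $s_i(v_i-\vartheta)\ge b_i$ for all $i$, and $b_i\ge m_j\Delta/2$ off $W_j$. Moreover, every set $U$ of size $k\ge4m_2$ satisfies
$$\sum_{i\in U}b_i\ge c\,k\Delta\min(k/\lambda,D).\tag{10}$$
For $k\le\lambda m_L$, take the largest $j$ with $4m_j\le k$; half of $U$ lies outside $W_j$. For larger $k$, use Chernoff's bound: w.h.p. every subinterval of $[0,2\theta]$ of length $t\Delta$, with $t\ge m_L$, contains at most $Ct$ nonzero coefficients.

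### B.3 Fields and Gram matrices at the reference support

Define the cost of flipping $i$, and its shortfall, by
$$q_i=s_i(h_i^2-\vartheta^2),\qquad\varphi_i=(\vartheta b_i/2-q_i)_+ .$$

**Lemma B3.** *W.h.p. there is a vector $e$ supported on $W$, with $\|e\|\le\lambda^{-20}\Delta\bar n^{3/2}$, such that for every $j$*
$$h_{W_j}=v^j+d^{-1/2}J_{[j]}\delta_{W_j}+(\mathcal D\delta+e)_{W_j}.\tag{11}$$
*Moreover,*
$$\sum_{i\notin W_2}\varphi_i\le\lambda^{-20}\bar n^2\theta\Delta.\tag{12}$$
*In regime (II), $\varphi_i=0$ on $W_2$.*

*Proof.* Let $\delta^*$ be $x_W$ minus the fitted coefficients on $W$, and let $E=A_W^{\mathsf T}\Pi A_W-\mathrm{Id}$. The residual is $r=w+\Pi A_W\delta^*$, and the normal equations give $h_W=x_W+\ell+E\delta^*$. The difference $\delta^*-\delta$ vanishes on omitted indices and equals $-E\delta^*$ on selected ones. Since $\|E\|\le C\sqrt{m_L/N}$, we obtain (11) with $\|e\|\le C\theta m_L^{3/2}/N$. By (8) this is small enough. We also obtain $\|r\|^2\le C\theta^2D$.

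Say that a family of errors has *size* $t_i$ if w.h.p. it is bounded by $Ct_iZ_i$ for all $i$, where $\mathbb P(Z_i>z)\le Ce^{-cz^2}$. No independence is required. We claim that $e_i':=h_i-v_i-e_i$ has size $\lambda^{-1/2}b_i$ off $W_2$.

*Indices in $V_j$, $j\ge3$.* The vector $J_{V_jV_j}\delta_{V_j}$ has conditionally Gaussian coordinates of variance $O(\theta^2m_j)$. The later steps see the block $J_{V_jW_{j-1}}$ only through $\delta_{V_j}^{\mathsf T}J_{V_jW_{j-1}}$. Hence the component of $J_{V_jW_{j-1}}\delta_{W_{j-1}}$ orthogonal to $\delta_{V_j}$ also has conditionally Gaussian coordinates of variance $O(\theta^2m_j)$. The parallel component has $i$th coordinate at most
$$|\delta_i|\,\|J_{[j]}\|\,\|\delta_{W_{j-1}}\|/\|\delta_{V_j}\|\le C|\delta_i|\sqrt{m_j}.$$
Finally, $|\mathcal D_{ii}|\le C\sqrt{m_j/d}$ and $|\delta_i|\le2\theta+|\ell_i|$. So $e_i'$ has size $\theta\sqrt{m_j/d}=2\Delta\sqrt{nm_j}\le C\lambda^{-1/2}b_i$.

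*Indices outside $W$.* Condition on $x$, $A_{S_0}$, $w$ and $\Pi A_W$. These determine $S_*$, $\delta^*$ and $r$.

* If $x_i=0$, then $h_i\sim\mathcal N(0,\|r\|^2/d)$.
* If $i\in\Omega$, then $h_i$ is Gaussian with variance at most $\|r\|^2/d$. Its mean is $x_i(\|w\|^2+\langle\ell,\delta^*\rangle)/\nu^2=x_i+O(\varsigma)$.
* On $S_0$, we have $h-x=A_{S_0}^+(A_\Omega x_\Omega+\xi+A_W\delta^*)$. This is centred Gaussian with covariance $d^{-1}(\nu^2+\|\delta^*\|^2)(A_{S_0}^{\mathsf T}A_{S_0})^{-1}$, whose norm is $O(\varsigma^2)$ w.h.p.

In all three cases $e'_i$ has size $\varsigma\le Cb_i/\lambda$. This proves the claim.

A negative $v_i$ can occur only in $V_L$, and only if $|\ell_i|>\theta/2$. Replace such values by zero. The expected squared norm of this change is at most $N\theta^2e^{-c\lambda}$, so by (8) it may be absorbed into $e$ at the cost of a factor two.

Now let $v\ge0$, $s=\pm1$, $s(v-\vartheta)\ge b$ and $0<b\le\vartheta$. Then $s((v+\epsilon)^2-\vartheta^2)\ge\vartheta b/2$ if $|\epsilon|\le b/2$, and this quantity is always at least $-2\vartheta|\epsilon|-\epsilon^2$. It follows that
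$$\varphi_i\le\frac{C\theta}{b_i}\Big(e_i^2+e_i'^2\,1_{|e'_i|>b_i/4}\Big).$$
Off $W_2$, the first terms sum to $O(\lambda^{-40}\bar n^2\theta\Delta)$. By the claim and Markov's inequality, the second terms sum to at most $N\theta^2e^{-c\lambda}$ w.h.p. With (8), this proves (12).

In regime (II), (11) gives $|h_i-v_i|\le C\Delta\sqrt n\,m_2+\lambda^{-20}\Delta\le b_i/2$ on $W_2$. Hence $\varphi_i=0$ there. ∎

In regime (I), (11) and Lemma B2 also give, for $j\le7$,
$$\|h_{W_j}-\vartheta\mathbf 1\|\le Cm_j^{3/2}\Delta,\qquad\text{and hence}\qquad\sum_{i\in W_2}\varphi_i\le C\lambda^4n\mathcal E.\tag{13}$$

**Lemma B4.** *For a sufficiently small constant $c_0>0$, w.h.p., whenever $|V|\le k$ and $\bar n\le k\le c_0N$,*
$$\|G^{S_*,V}-\mathrm{Id}\|\le\kappa(k):=C\sqrt{k\log(eN/k)/N}.$$

*Proof.* Given $x$, the matrix $d\,G^{S_0,V}$ is Wishart with $d+m_L+|V\cap S_0|$ degrees of freedom. The singular values of an $l\times k$ standard Gaussian matrix, $k\le l$, lie in $\sqrt l\pm(\sqrt k+t)$ with probability at least $1-2e^{-t^2/2}$ [13]. A union bound over $V$ proves the estimate for $S_0$ in place of $S_*$, with an additional term $Cm_L/N$.

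The matrix $G^{S_*,V}$ is the Schur complement onto $V$ of $G^{S_0,V\cup(S_*\cap W)}$, whose $V$-block is $G^{S_0,V}$. The correction is quadratic in the off-diagonal block, so it is at most $C\kappa(k+m_L)^2$. By (8), $(m_L/N)\log(eN/m_L)\le\sqrt{\bar n/N}$. Both extra terms are therefore absorbed by enlarging the constant. ∎

### B.4 Growth of the error, and proof of Theorem 5

Since $h_i^2\le\vartheta^2+|q_i|$, every set $U$ and every $\beta\in[0,1/2]$ satisfy
$$\sum_Uq_i-\beta\|h_U\|^2\ge\frac\vartheta4\sum_Ub_i-3\sum_U\varphi_i-\beta\vartheta^2|U|.\tag{14}$$
Let $k=|U|\le c_0N$ and take $\beta=20\kappa(k)$. For small $c_0$ we claim that
$$\sum_Uq_i-20\kappa(k)\|h_U\|^2\ \begin{cases}\ge c\lambda^2k\mathcal E&\text{in regime (I), if }k\ge k_0:=\lambda^3n,\\>0&\text{in regime (II), if }k\ge1.\end{cases}\tag{15}$$

Indeed, the last term of (14) is $O(\theta\Delta k\cdot D\kappa(k))$. The factor $D\kappa(k)$ is at most $C\sqrt{nk\log\lambda}$, and also at most a small multiple of $D$. In regime (I), this term and the shortfalls (12), (13) are dominated by the bound from (10). In regime (II), (10) holds for all $k\ge1$ with $\lambda^3$ in place of $\lambda$, because $b_i\ge\Delta/\lambda$. It dominates both terms since $n\le\lambda^{-200}$.

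A support $S_*\triangle U$ of size $K$ with $|U|>c_0N$ omits at least $c_0N/2$ nonzero coefficients, so $\|x_{S^c}\|^2\ge cN$. For fixed $S$, the error $R(S)$ has the law of $(\|x_{S^c}\|^2+N\sigma_\xi^2)\chi_d^2/d$. Since $\mathbb P(\chi_d^2\le\varepsilon d)\le(e\varepsilon)^{d/2}$, a union bound gives w.h.p.
$$R(S_*\triangle U)\ge cN\quad\text{for all such }U,\qquad\text{whereas }R(S_*)=o(N).\tag{16}$$

*Proof of Theorem 5.* By (16), for small $\epsilon_0$ it suffices to consider $S=S_*\triangle U$ with $1\le|U|\le c_0N$. Put $\kappa=\kappa(|U|)$. As $|S|=K$, the set $U$ splits into pair flips $P$, and $\sum_Us_ih_i^2=\sum_Uq_i$.

Since $G^{S,U}=G^{S_*,U}$, we may apply Lemma B1 at $S$ to each $P$ and to $U$, and then at $S_*$ to $U$. This gives
$$\sum_P\big[R(S\triangle P)-R(S)\big]\le R(S_*)-R(S)+4\kappa\|h_U(S)\|^2\le-\sum_Uq_i+18\kappa\|h_U\|^2.$$
The right side is negative by (15), so some pair flip improves $S$. Every ground state is a local minimum with $\epsilon_y=o(1)$, and hence equals $S_*$. ∎

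### B.5 Proof of Theorem 1

We work in regime (I). Define
$$\bar R(U)=R(S_*\triangle U)-R(S_*)-\vartheta^2\sum_Us_i,\qquad Z(\tau)=\sum_{U:\ \sum_Us_i=0}e^{-\bar R(U)/(\tau\mathcal E)}.$$

*Step 1: distant supports.* For $k\ge k_0$ there are at most $e^{Ck\log\lambda}$ sets of size $k$. By Lemma B1, (15), (16) and $\mathcal E\to0$, the sets with $|U|>k_0$ contribute $o(1)$ to $Z$. The empty set contributes one.

*Step 2: flips outside $W_7$.* Let $|U|\le k_0$, $U'=U\cap W_7$ and $U''=U\setminus W_7$. Put $\kappa=\kappa(k_0)$ and $\beta=m_7/(100D)$, so that $\kappa=o(\beta)$. By (13), $\|h_{U'}\|^2\le C\theta^2k_0$. Apply Lemma B1 with $V=U$ to both $U$ and $U'$, and use
$$2\kappa\|h_{U'}\|\|h_{U''}\|\le\frac\beta2\|h_{U''}\|^2+\frac{2\kappa^2}\beta\|h_{U'}\|^2.$$
The result is
$$\bar R(U)-\bar R(U')\ge\sum_{U''}q_i-\beta\|h_{U''}\|^2-C\kappa^2\theta^2k_0/\beta .$$
The last term is $O(\lambda^{-1}\log\lambda)\,n\mathcal E$. Since $b_i\ge m_7\Delta/2$ on $U''$, (12) and (14) yield
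$$\bar R(U)-\bar R(U')\ge\tfrac1{10}\lambda^7\mathcal E\,|U''|-o(n\mathcal E).\tag{17}$$

*Step 3: the landscape on $W_7$.* Put $m=2m_7$ and $\Lambda=m/n\asymp\lambda^7$. For $U\subset W_7$, let $\omega\in\{0,1\}^{W_7}$ indicate the indices omitted from $S_*\triangle U$, and let $\omega^*$ correspond to $U=\emptyset$. Taking a Schur complement in (9) gives
$$G^{S_*,W_7}=\mathrm{Id}+J_{[7]}/\sqrt d+O(\zeta D/N)$$
in operator norm. By (11), (13) and Lemma B2, in the Euclidean norm on $W_7$,
$$h=\theta\mathbf 1+O(\zeta\theta\sqrt m),\qquad h=v^7+\frac\theta{\sqrt d}J_{[7]}\omega^*+O(\lambda^{-20}\Delta n^{3/2}).$$

In Lemma B1 we may therefore replace $z$ by $-\theta(\omega-\omega^*)$, replace $h_i^2-\vartheta^2$ by $2\theta(h_i-\vartheta)$, and insert the second expression for $h$. Each resulting error, including the remainder of that lemma, is
$$O(\zeta\Lambda^2+\lambda^{-20}\sqrt\Lambda)\,n\mathcal E=o(n\mathcal E).$$
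The terms bilinear in $\omega$ and $\omega^*$ cancel. Uniformly in $U\subset W_7$,
$$\bar R(U)=\text{const}+2\theta\langle v^7-\vartheta\mathbf 1,\omega\rangle+\frac{\theta^2}{\sqrt d}\,\omega^{\mathsf T}J_{[7]}\omega+o(n\mathcal E).$$

Add an independent $\mathcal N(0,2)$ diagonal to $J_{[7]}$ to obtain a GOE matrix $\hat J$. This changes $\bar R/\mathcal E$ by $O(m/\sqrt n)=o(n)$. With $\sigma=\mathbf 1-2\omega$,
$$-\frac{\bar R(U)}{\mathcal E}=\text{const}+\sum_i\frac{v^7_i-\vartheta}{n\Delta}\sigma_i-\frac{\sigma^{\mathsf T}\hat J\sigma}{2\sqrt n}+\frac{\sigma^{\mathsf T}\hat J\mathbf 1}{\sqrt n}+o(n).$$

Let $P$ project orthogonally to $\mathbf 1$. Then $P\hat JP$ and $P\hat J\mathbf 1\sim\mathcal N(0,mP)$ are independent. Completing them with fresh Gaussians gives a GOE matrix $J'$ and an independent standard Gaussian vector $g$, with $PJ'P=-P\hat JP$ and $\sqrt m\,Pg=P\hat J\mathbf 1$. Substituting these costs $O(\sqrt\Lambda\,|\sum_i\sigma_i|)$, because the matrices have norm $O(\sqrt m)$.

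The fields are now $(v_i^7-\vartheta)/(n\Delta)+\sqrt\Lambda\,g_i$. By Lemma B2 and a quantile coupling, each is within $O(\zeta\Lambda)$ of a variable $\eta_i$, where the $\eta_i$ are conditionally i.i.d. and independent of $J'$. Each $\eta_i$ is uniform on $[-\Lambda/2,\Lambda/2]$ plus an independent Gaussian of variance $O(\lambda^8)\le\Lambda^{3/2}$. The total change is $O(\zeta\Lambda m)=o(n)$. Thus
$$-\bar R(U)/\mathcal E=X(\sigma)+\Theta+O\Big(\sqrt\Lambda\,\Big|\sum_i\sigma_i\Big|\Big)+o(n),\tag{18}$$
where $X$ satisfies the hypotheses of Proposition A2, and $\Theta$ depends on neither $\sigma$ nor $\tau$.

*Step 4: comparison of partition functions.* Restricting $Z$ to $U\subset W_7$ and using (18) gives
$$\tau\log Z\ge F^0(\tau)+\Theta-o(n).$$
For a general term of $Z$, the configuration of $U'$ satisfies $|\sum_i\sigma_i|\le2|U''|$. The corresponding error in (18) is absorbed by the penalty in (17). Summing over $U''$ then costs a factor $(1+e^{-c\lambda^7/\tau})^N$, which is $e^{o(n)}$ by (8). Hence
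$$\tau\log Z\le F(\tau)+\Theta+o(n).$$

Let $\Psi_N(\tau)$ denote the left side in Theorem 1. It differs from $n^{-1}\tau\log Z(\tau)$ by a term independent of $\tau$. Proposition A2 therefore gives, in probability,
$$\Psi_N(\tau)-\Psi_N(\tau')\to\mathcal P(\tau)-\mathcal P(\tau')\qquad(\tau,\tau'>0).$$
Finally, $\Psi_N$ is convex and nonnegative with $\Psi_N(0+)=0$, so $0\le\Psi_N(\tau')\le\Psi_N(2\tau')-\Psi_N(\tau')$. Letting $N\to\infty$ and then $\tau'\downarrow0$ completes the proof. ∎
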